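\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{defi}{Definition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}

\title{Locating the roughness of a multifractional Brownian motion\\ from its global quadratic variations}
\author{Claude}
\date{Autonomous unpublished manuscript}

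\begin{document}
\maketitle

\begin{abstract}
Global quadratic variations $V_n$ of a multifractional Brownian motion on $[0,1]$ are used to estimate the minimum $h_{\min}$ of the Hurst function $h$. We show that the fluctuations of $n\mapsto V_n$ also reveal, up to time reversal, where the minimum is attained. For $h$ of class $C^2$ and any $\delta<1/8$, we construct from $V_1,\dots,V_n$ a strongly consistent estimator of the unordered pair $\{h(t),h(1-t)\}$ truncated at $h_{\min}+\delta$. For a single block of $N^\beta$ consecutive values starting at $V_N$, with $\beta<1$, we find two thresholds. Along a subsequence of $N$, the block detects any change of this pair below $h_{\min}+\beta/8$, and any change of the occupation measure of $h$ below $h_{\min}+1/4$. When $h_{\min}<3/4$, a bound in total variation shows that neither threshold can be raised.
\end{abstract}

\noindent\textbf{Keywords:} aliasing, Hurst function, multifractional Brownian motion, quadratic variation, total variation distance

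\section{Introduction}

Fractional Brownian motion with Hurst index $y\in(0,1)$ is the centred Gaussian process, started at zero, whose increments over a time span $u$ have variance $u^{2y}$. Its paths are equally rough at all times. Multifractional Brownian motion (mBm), introduced in \cite{PL95,BJR97}, lets the index depend on time. Given a Hurst function $h:[0,1]\to(0,1)$, we consider the normalized harmonizable version
\begin{equation}\label{mbm}
B^h_t=\frac1{c_{h(t)}}\int_\R\frac{e^{it\xi}-1}{|\xi|^{h(t)+1/2}}\,\widetilde W(d\xi),
\qquad c_y^2:=\int_\R\frac{|e^{i\xi}-1|^2}{|\xi|^{2y+1}}\,d\xi,
\end{equation}
where $\widetilde W$ is a complex Gaussian measure with Hermitian symmetry.

Inference on $h$ is usually local: $h(t)$ is estimated from the increments near $t$. See \cite{BCI98,Coe05,BS13}, the rate-optimal estimators of \cite{SH20} and, for an It\^o-type variant of mBm, \cite{MW25}. Lebovits and Podolskij \cite{LP17} used instead the \emph{global} quadratic variation
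\[
V_n=V_n(B^h):=\sum_{i=0}^{n-1}\Big(B^h_{\frac{i+1}n}-B^h_{\frac in}\Big)^2 .
\]
They showed that comparing $V_n$ with its two-step analogue gives a consistent estimator of $h_{\min}:=\min h$, with no need to find the times at which the minimum is attained.

In this paper we ask whether the global quadratic variations nevertheless determine these times. One would expect not. To first order $V_n$ equals $\int_0^1n^{1-2h(t)}dt$, which is unchanged by any rearrangement of $h$.

The answer is yes, up to the reflection $t\mapsto1-t$. The grids of mesh $1/n$ and $1/(n+j)$ behave like the two scales of a vernier: near time $t$ they are out of step by $jt$ cells, modulo one. The difference $V_{n+j}-V_n$ is therefore small when the grids agree where the path is roughest, and large when they do not. Averaging the squares of these differences over $n$, we recover the graph of any $C^2$ function $h$, folded about $t=1/2$, up to height $1/8$ above its minimum. We then determine the resolution of one block of $N^\beta$ consecutive variations, $\beta<1$. If $h_{\min}<3/4$, the block resolves the folded graph up to height $\beta/8$ and the distribution of the values of $h$ up to height $1/4$, and in general no further.

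Besides \cite{LP17}, the closest statistical work we know is that of B\'egyn \cite{Beg07}. It gives expansions of second order global variations, a joint central limit theorem at the frequencies $n$ and $2n$, and estimators of the smallest index of an anisotropic field. These results involve only integrated quantities. That the Riemann sums of a fixed regular function determine its cosine coefficients is classical \cite{Win45}; our recovery result is a stochastic relative of this fact. The number $1/4$ is familiar from the equivalence of mixed fractional Brownian motions \cite{Che01,vZ07}. To our knowledge, the recovery of the location of roughness from global variations and the threshold $\beta/8$ are new.

Section 2 recalls the result of \cite{LP17} and states our theorems. Section 3 contains the proofs.

\section{Background and main results}

We write $\sH$ for the set of $C^2$ functions $h:[0,1]\to(0,1)$, and set $\check h(t):=h(1-t)$ and $\mathcal M_h:=h^{-1}(\{h_{\min}\})$. The \emph{occupation measure} $\mu_h$ is the image of Lebesgue measure under $h$.

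\subsection{Basic properties and estimation of $h_{\min}$}

With $z=h(t)+h(s)$, the covariance of \eqref{mbm} is
\begin{equation}\label{cov}
\E[B^h_tB^h_s]=\frac{c_{z/2}^2}{2c_{h(t)}c_{h(s)}}\big(t^z+s^z-|t-s|^z\big).
\end{equation}
The function $y\mapsto c_y$ is smooth and positive on $(0,1)$, and so is $\kappa_y:=(2\pi)^{1-y}/c_y$. The following result motivates our question; it is not used in the proofs.

\begin{theo}[\cite{LP17}]
Let $h\in\sH$, and let $\mathcal M_h$ be a finite union of points and intervals. If there are no intervals, assume that at each point of $\mathcal M_h$ the function $h$ has continuous one-sided derivatives up to a first non-vanishing order, the same on both sides. Then
\[
\frac12\log_2\frac{\sum_{i=0}^{n-2}\big(B^h_{(i+2)/n}-B^h_{i/n}\big)^2}{V_n}\longrightarrow h_{\min}\qquad\text{in probability.}
\]
\end{theo}

Reversing a path in time changes none of the $V_n$. This suggests the following notion.

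\begin{defi}
The folded graph of $h$ is the pair $h^-:=\min(h,\check h)$, $h^+:=\max(h,\check h)$. We write $h\sim_ag$ if $h^-\wedge a=g^-\wedge a$ and $h^+\wedge a=g^+\wedge a$.
\end{defi}

\subsection{Estimation of the Hurst function near its minimum}

Fix $\beta\in(0,1)$, and put $L:=\lfloor N^\beta\rfloor$ and $\cN:=\{N,\dots,N+L-1\}$. For $1\le j<L$ we consider the empirical variogram of the block $(V_n)_{n\in\cN}$,
\[
T_{N,j}:=\frac1{L-j}\sum_{n=N}^{N+L-j-1}(V_{n+j}-V_n)^2 .
\]
Its deterministic counterpart is
\[
\cT_{N,j}(h):=\frac1{L-j}\sum_{n=N}^{N+L-j-1}\int_0^1n^{1-4h(t)}\,\gamma_{h(t)}(jt)\,dt,
\]
where
\[
\gamma_y(x):=8\sum_{k\ge1}\lambda_k(y)(1-\cos2\pi kx),\qquad
\lambda_k(y):=\frac{\kappa_y^4}{\pi^4}\int_\R\frac{\sin^4\pi v}{|v(v+k)|^{1+2y}}\,dv>0 .
\]

\begin{prop}\label{vario}
Let $h\in\sH$ and $\eps>0$. For large $N$, uniformly in $1\le j\le\ln N$,
\[
\E\,|T_{N,j}-\cT_{N,j}(h)|\le C_\eps\,N^{1-4(h_{\min}+\beta/8)+\eps}.
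\]
\end{prop}

\begin{rem}
Suppose that $\mathcal M_h=\{x\}$ with $0<x<1$. The measure $n^{-4h(t)}dt$ has mass $n^{-4h_{\min}+o(1)}$ and, once normalized, concentrates at $x$. Hence $T_{N,j}/T_{N,1}\to\gamma_{h_{\min}}(jx)/\gamma_{h_{\min}}(x)$ in probability. For example, $\lambda_k(1/2)=(\pi k)^{-2}$ and $\gamma_{1/2}(x)=8x(1-x)$ on $[0,1]$. So if $h_{\min}=1/2$,
\[
\frac{2T_{N,1}-T_{N,2}}{4T_{N,1}-T_{N,2}}\longrightarrow\min(x,1-x)\qquad\text{in probability.}
\]
\end{rem}

In general we fit a function to the variograms. Given $\delta\in(0,1/8)$, choose $\beta\in(8\delta,1)$. For integers $p$ and $n$, call a polynomial $g$ with rational coefficients \emph{$(p,n)$-admissible} if $1/p<g<1-1/p$ on $[0,1]$, $\|g\|_{C^2}<p$, and
\begin{equation}\label{adm}
|T_{N,j}-\cT_{N,j}(g)|<p\,N^{1-4(g_{\min}+\delta)}
\end{equation}
for all powers of two $N\le n/2$ and all $1\le j\le\min(\ln N,L-1)$. Take the least $p$ for which such a polynomial exists, and let $\widehat h_n$ be the first one in a fixed enumeration. It is a measurable function of $V_1,\dots,V_n$. Our first main result needs no assumption on $\mathcal M_h$.

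\begin{theo}\label{est}
For every $h\in\sH$, almost surely and for both signs,
\[
\sup_{t\in[0,1]}\big|\widehat h_n^\pm(t)\wedge(h_{\min}+\delta)-h^\pm(t)\wedge(h_{\min}+\delta)\big|\longrightarrow0 .
\]
In particular $\min\widehat h_n\to h_{\min}$, and the distance from any minimizer of $\widehat h_n$ to $\mathcal M_h\cup(1-\mathcal M_h)$ tends to zero.
\end{theo}

\begin{rem}
Let $h,g\in\sH$ be real analytic. If $h\sim_ag$ for some $a>h_{\min}$, then $(h-g)(h-\check g)$ vanishes on an interval, so $g=h$ or $g=\check h$. Outside these two cases, Theorem \ref{est} shows that the laws of $(V_n)_{n\ge1}$ under $h$ and $g$ are mutually singular. Thus, among analytic Hurst functions, the global variations determine all of $h$ up to reflection.
\end{rem}

\subsection{The resolution of a block of quadratic variations}

Let $\mathbf P_N^h$ be the law of $(V_n(B^h))_{n\in\cN}$, and let $\tv\in[0,1]$ denote the total variation distance. We use the following condition, which holds for instance when $h$ is analytic or symmetric.

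\medskip
\noindent$(\mathscr B)$\quad The set $\{t:h(t)=h(1-t)\}$ is a finite union of points and intervals.

\begin{theo}\label{sharp}
Let $\beta\in(0,1)$ and $h,g\in\sH$, with $h_{\min}\le g_{\min}$.
\begin{itemize}
\item[(i)] If $h\not\sim_{h_{\min}+\beta/8}g$, or if $\mu_h$ and $\mu_g$ differ on $(0,h_{\min}+1/4)$, then
\[
\limsup_{N\to\infty}\tv(\mathbf P_N^h,\mathbf P_N^g)=1 .
\]
\item[(ii)] Assume $h_{\min}<3/4$ and $(\mathscr B)$. If $h\sim_ag$ for some $a>h_{\min}+\beta/8$, and $\mu_h=\mu_g$ on $(0,a')$ for some $a'>h_{\min}+1/4$, then there is $c>0$ such that
\[
\tv(\mathbf P_N^h,\mathbf P_N^g)=O(N^{-c}).
\]
Condition $(\mathscr B)$ is not needed when $g\wedge a$ equals $h\wedge a$ or $\check h\wedge a$.
\end{itemize}
\end{theo}

For $h_{\min}<3/4$ the graph of $h$ thus has three layers. Up to height $\beta/8$ above the minimum, the block sees where each value is taken, up to folding. Between $\beta/8$ and $1/4$, it sees only how much time is spent at each value. Above $1/4$ it sees nothing.

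\begin{rem}
Part (ii) covers every statistic of one block. We do not know whether $1/8$ is optimal when the entire sequence $(V_n)$ is observed. We also leave open the borderline heights and the converse for $h_{\min}\ge3/4$.
\end{rem}

\section{Proofs}

We put $H:=h_{\min}$, $e(x):=e^{2\pi ix}$ and $\jb x:=\max(1,|x|)$. Constants $C,c>0$ may depend on the Hurst functions and on fixed parameters, but not on $N$, which is assumed large. Exponents $y,z$ lie in $[H/2,1)$ unless defined otherwise, and constants are locally uniform in them. We write $x_N\lesssim x'_N$ if $x_N\le C_\eps N^\eps x'_N$ for every $\eps>0$. A quantity is \emph{negligible} if it is $O(N^{-c})$ for some $c>0$. The operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_\HS$. For a symmetric Hilbert--Schmidt operator $A$, $I_2(A)$ is the double Wiener integral of its kernel, so that $\E[I_2(A)I_2(A')]=2\tr AA'$. We often use that, for an interval $J\subset[0,1]$, integration by parts gives
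\begin{equation}\label{ibp}
\Big|\int_Je(vt)\phi(t)\,dt\Big|\le C\|\phi\|_{C^1}/\jb v .
\end{equation}

\subsection{Proof of Proposition \ref{vario}}

\subsubsection{Fourier coordinates}

For an interval $J\subset[0,1]$ and $r\in\Z$, define pathwise $B^J_t:=\int_0^t\mathbf 1_J\,dB^h$ and $u^J_r:=\int_Je(-rt)\,dB^h_t$. Let $w_y$ be the diagonal matrix with entries $\jb r^{1/2-y}$, and set
\[
(K_J\phi)_r:=\int_Je(-rt)\,\sigma(h(t),r)\,\phi(t)\,dt,\qquad\sigma(y,r):=\kappa_y\jb r^{1/2-y}.
\]
Such operators act on a white noise coordinatewise, as Wiener integrals. As in the It\^o-type mBm of \cite{LMS21}, the exponent in $K_J$ is evaluated at the integration variable. Disjoint intervals therefore give independent sequences.

\begin{lem}\label{model}
There is a real white noise $W$ on $\R$ such that $u^J=(K_J+E_J)W$ for every $J$. Here $w_y^{-1}K_J:L^2(\R)\to\ell^2(\Z)$ is bounded for $y<\inf_Jh$, and $w_y^{-1}E_J$ is Hilbert--Schmidt for $y<H$.
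\end{lem}

\begin{proof}
Let $[v_0,v_1]=h(\bar J)$. If $f(v,r)$ and $\partial_vf(v,r)$ are bounded on $[v_0,v_1]\times\Z$, then
\begin{equation}\label{bdd}
\phi\mapsto\Big(\int_Je(-rt)f(h(t),r)\phi(t)\,dt\Big)_{r}\quad\text{is bounded from $L^2$ to $\ell^2$.}
\end{equation}
Indeed, write $f(h(t),r)=f(v_0,r)+\int_{v_0}^{v_1}\partial_vf(v,r)\mathbf 1_{\{h(t)>v\}}dv$ and apply Bessel's inequality. This proves the claim on $K_J$.

Put $p(t,x):=\kappa_{h(t)}|x|^{1/2-h(t)}$. Substituting $\xi=2\pi x$ in \eqref{mbm} and absorbing a factor $i\operatorname{sgn}x$ into the Gaussian measure, we get
\begin{equation}\label{rep}
B^h_t=\int_\R p(t,x)\frac{e(xt)-1}{2\pi ix}\,\widehat W(dx),
\end{equation}
where $\widehat W$ is the Fourier transform of a real white noise $W$. Then $u_r^J-(K_JW)_r$ is the integral against $\widehat W(dx)$ of
\[
\int_Je((x-r)t)\big[p(t,x)-\sigma(h(t),r)\big]dt+\int_Je(-rt)\,\partial_tp(t,x)\frac{e(xt)-1}{2\pi ix}\,dt .
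\]
Take $y<z<H$ and $\max h<z'<1$, and apply \eqref{ibp}. The first term is $O(|r|^{-1/2-z})$ if $|x-r|<|r|/2$. For all other $x$ it is at most
\[
C\big(|x|^{1/2-z}+|x|^{1/2-z'}+\jb r^{1/2-z}\big)\big/\big(\jb r+|x|\big).
\]
The second term is $O(|x|^{1/2-z'}/\jb r)$ for $|x|\le1$, and $O(|x|^{-1/2-z}(\jb{x-r}^{-1}+\jb r^{-1}))$ for $|x|>1$. Each bound has squared $L^2(dx)$ norm $O(\jb r^{-2z})$ on its region. Hence $\|w_y^{-1}E_J\|_\HS^2\le C\sum_r\jb r^{2y-1-2z}<\infty$.
\end{proof}

By the lemma, the series $\sum_ru_r^J\int_s^te(rv)dv$ converges in $L^2(\Omega)$, and by Fej\'er's theorem its sum is $B^J_t-B^J_s$. Summing the squared increments gives
\begin{equation}\label{quad}
V_n(B^J)-\E V_n(B^J)=I_2\big((K_J+E_J)^*Q_n(K_J+E_J)\big),\qquad
Q_n(r,s):=\mathbf 1_{\{n\mid s-r\}}\frac{n\sin^2(\pi r/n)}{\pi^2rs},
\end{equation}
with $Q_n(0,0)=1/n$ and zeros elsewhere in row and column $0$. All kernels are real, because $u_{-r}^J=\overline{u_r^J}$ and $Q_n(-r,-s)=Q_n(r,s)$.

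Let $\bar Q_n$ and $\widetilde Q_n$ be the diagonal and off-diagonal parts of $Q_n$. For a matrix $Q$ we write $Q^{(y)}:=w_yQw_y$. For $b\in\R^\cN$ we write $Q_b:=\sum_nb_nQ_n$, and likewise for other objects indexed by $n$. The diagonal entries of $Q_n$ are $q_n(r)$, where for $n\in\cN$
\begin{equation}\label{diag}
q_n(x):=\frac{n\sin^2(\pi x/n)}{\pi^2x^2},\qquad |q_n(x)|+N|q_n'(x)|\le CN^{-1}\jb{x/N}^{-2}.
\end{equation}
For $k\ne0$ we have $\jb r^{1/2-y}Q_n(r,r+kn)\jb{r+kn}^{1/2-z}=n^{-y-z}\alpha_k^{y,z}(r/n)$, where
\[
\alpha_k^{y,z}(x):=\frac{\sin^2\pi x}{\pi^2}\,\frac{|x|^{1/2-y}|x+k|^{1/2-z}}{x(x+k)} .
\]
This function vanishes at $0$ and $-k$ to orders $3/2-y$ and $3/2-z$, both greater than $1/2$. Put $\eta:=H/4$ and $\omega_k(x):=(\jb x\jb{x+k})^{-1/2-\eta}$. If $\alpha$ is $\alpha_k^{y,z}$ or one of its derivatives $\partial_y$, $\partial_z$, $\partial_y\partial_z$, then
\begin{equation}\label{env}
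|\alpha(x)|\le C\omega_k(x),\qquad|\alpha(x)-\alpha(x')|\le C|x-x'|^{1/2}\big(\omega_k(x)+\omega_k(x')\big).
\end{equation}
Comparison with integrals gives
\begin{equation}\label{envsum}
\sum_r\omega_k(r/n)^2\le Cn|k|^{-1-2\eta},\qquad\sum_r|r/n|\,\omega_k(r/n)^2\le Cn|k|^{-2\eta}.
\end{equation}
Note that $\lambda_k(y)=\kappa_y^4\int(\alpha_k^{y,y})^2=O(|k|^{-1-2\eta})$, so $\gamma_y(x)$ is jointly continuous.

\begin{lem}\label{mat}
For $n\in\cN$ and $b\in\R^\cN$,
\begin{align*}
&\text{\rm(a)}\ \ \|\widetilde Q_n^{(y)}\|\le CN^{-2y},&&\text{\rm(b)}\ \ \|\widetilde Q_b^{(y)}\|_\HS\lesssim N^{1/2-2y}|b|,\\
&\text{\rm(c)}\ \ \|\bar Q_{n+1}^{(y)}-\bar Q_n^{(y)}\|_\HS\le CN^{-2y},&&\text{\rm(d)}\ \ \|\bar Q_n^{(y)}\|_\HS\lesssim N^{1/2-2y}+N^{-1}.
\end{align*}
\end{lem}

\begin{proof}
(a) The matrix is block diagonal over the residue classes modulo $n$. By \eqref{env}, each block has Hilbert--Schmidt norm $O(n^{-2y})$.

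(b) Only divisors $n$ of $s-r$ contribute to the entry $(r,s)$, and there are $O(|s-r|^\eps)$ of them. By Cauchy--Schwarz and \eqref{envsum}, the squared norm is at most $C\sum_nb_n^2\sum_{k\ne0}|kn|^\eps n^{1-4y}|k|^{-1-2\eta}$.

(c) Differentiation in $n$ shows that $q_{n+1}(r)-q_n(r)$ is $O(N^{-2})$ for $|r|\le N$ and $O(1/(N|r|))$ for $N<|r|\le N^2$. For $|r|>N^2$ it is $O(N/r^2)$ by \eqref{diag}. With the weight $\jb r^{2-4y}$, each range contributes $O(N^{-4y})$ to the sum of squares.

(d) This follows from \eqref{diag}.
\end{proof}

\subsubsection{Means and covariances}

\begin{lem}\label{mean}
We have $\E(B_s^h-B_t^h)^2\le C|s-t|^{2H}$, and there is a constant $\ell_h$ such that
\[
\E V_n=\int_0^1n^{1-2h(t)}dt+\frac{\ell_h}n+O(n^{-2H}\ln n).
\]
\end{lem}

\begin{proof}
Let $s=t+\tau$ with $\tau>0$, $z=h(t)+h(s)$ and $d=h(s)-h(t)$. The function $c_{(y+y')/2}^2/(c_yc_{y'})$ is smooth, symmetric and equal to $1$ on the diagonal. It therefore equals $1+\varphi(y,y')(y-y')^2$ with $\varphi$ smooth. Expanding $s^{z+d}$ and $t^{z-d}$ in $d$, we obtain from \eqref{cov}, with $\varphi=\varphi(h(t),h(s))$,
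\[
\E(B^h_s-B^h_t)^2=(1+\varphi d^2)\tau^z+d\int_t^sv^{z-1}(1+z\ln v)\,dv+d^2\sum_{v\in\{t,s\}}v^z\big(\tfrac12\ln^2v-\varphi\big)+O(\tau^3).
\]
The second term is $O(\tau^{1+H})$, which gives the first claim.

Now take $\tau=1/n$ and sum over the grid. The first terms add up to $\int n^{1-2h}+O(n^{-2H}\ln n)$. In the others, replace $d$ by $h'(v)/n$, and replace $h(t)$ and $h(s)$ by $h(v)$ in $z$ and $\varphi$. The total error is $O(n^{-2})$, since $v^{H-1}$ is integrable. The second terms then add up to a constant times $1/n$. The third terms give $1/n$ times a Riemann sum of a fixed function of bounded variation, hence a constant times $1/n$ plus $O(n^{-2})$.
\end{proof}

The next lemma expresses the vernier effect. Put $K:=K_{[0,1]}$ and $A_n:=K^*\widetilde Q_nK$.

\begin{lem}\label{vern}
For $n$ and $m=n+j$ in $\cN$ with $0\le j\le\ln N$,
\[
\Big|\tr A_nA_m-2\int_0^1n^{1-4h(t)}\sum_{k\ge1}\lambda_k(h(t))\cos(2\pi kjt)\,dt\Big|\lesssim N^{1/2-4H}.
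\]
\end{lem}

\begin{proof}
Set $\psi_{n,k}(x)=\psi_{n,k}(x;t,t'):=\kappa_{h(t)}\kappa_{h(t')}n^{-h(t)-h(t')}\alpha_k^{h(t),h(t')}(x)$. The kernel of $A_n$ is $\sum_{k\ne0}\sum_r\psi_{n,k}(r/n)\,e(rt-(r+kn)t')$. Thus, with $l=r-s$,
\[
\tr A_nA_m=\sum_{k,k'\ne0}\sum_{r,s}\iint_{[0,1]^2}\psi_{n,k}(r/n)\,\psi_{m,k'}(s/m)\,e\big(lt-(l+kn-k'm)t'\big)\,dt\,dt' .
\]
Integrate by parts once in each variable. By \eqref{env}, each term has modulus
\[
\lesssim N^{-4H}\omega_k(r/n)\,\omega_{k'}(s/m)\,\jb l^{-1}\jb{l+kn-k'm}^{-1}.
\]
Sum over $r$ for fixed $l$, using Cauchy--Schwarz and \eqref{envsum}, and then over $l$. For any $\eps\in(0,\eta)$, the pair $(k,k')$ contributes $\lesssim N^{1-4H}|kk'|^{-1/2-\eta}\jb{kn-k'm}^{\eps-1}$.

\emph{Pairs with $d:=k-k'\ne0$.} Here $kn-k'm=dn-k'j$. Over the pairs with $|dn-k'j|\ge|d|n/2$, the sum of $|kk'|^{-1/2-\eta}\jb{dn-k'j}^{\eps-1}$ is at most
\[
CN^{\eps-1}\sum_{k\ne k'}|kk'|^{-1/2-\eta}|k-k'|^{\eps-1}=O(N^{\eps-1}).
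\]
For the other pairs $j\ge1$, and both $|k|$ and $|k'|$ are of order $|d|n/j$. Their sum is at most $C\sum_{d\ne0}(|d|n/j)^{-1-2\eta}(|d|n)^\eps=O(1/N)$. So all pairs with $k\ne k'$ together contribute $\lesssim N^{-4H}$.

\emph{Pairs with $k=k'$.} Replace $\psi_{m,k}(s/m)$ by $\psi_{n,k}(r/n)$. We have $|s/m-r/n|\le(|l|+j|r/n|)/N$. The same integration by parts, with the second bounds in \eqref{env} and \eqref{envsum}, shows that the error is
\[
\lesssim N^{1/2-4H}\sum_{k\ne0}|k|^{-1-2\eta}\sum_l\frac{(|l|+j|k|)^{1/2}}{\jb l\jb{l-kj}} .
\]
The inner sum is bounded uniformly, because $|l|+j|k|\le2|l|+|l-kj|$. Since $\psi_{n,k}$ is a function of $t$ times a function of $t'$, Parseval's identity now evaluates the sum over $l$. What remains is
\[
\sum_{k\ne0}\int_0^1\kappa_{h(t)}^4\,n^{-4h(t)}\sum_r\alpha_k^{h(t),h(t)}(r/n)^2\,e(kjt)\,dt .
\]
By \eqref{env}, the sum over $r$ is $n\int(\alpha_k^{h(t),h(t)})^2+O(n^{1/2}|k|^{-1-2\eta})$. As $\lambda_{-k}=\lambda_k$, the lemma follows.
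\end{proof}

\subsubsection{Concentration of the variogram}

Put $M_n:=A_{n+j}-A_n$ and $Y_n:=I_2(M_n)$. By \eqref{quad}, the difference $V_{n+j}-V_n-Y_n$ consists of a mean, a diagonal part, and off-diagonal terms containing $E_{[0,1]}$. Each has $L^2$ norm $\lesssim N^{-2H}$. This follows from Lemma \ref{mean}, Lemma \ref{mat}(c) and Lemma \ref{mat}(a) respectively, together with Lemma \ref{model} for $y$ close to $H$. Likewise $\|M_n\|\lesssim N^{-2H}$ and $\|M_n\|_\HS\lesssim N^{1/2-2H}$. Using Lemma \ref{vern} for $\E Y_n^2=2\tr M_n^2$, we obtain
\[
\E\big|(V_{n+j}-V_n)^2-Y_n^2\big|+\Big|\E Y_n^2-\int_0^1n^{1-4h(t)}\gamma_{h(t)}(jt)\,dt\Big|\lesssim N^{1/2-4H}.
\]
It remains to bound the variance of the average of the $Y_n^2$. Wick's formula gives
\[
\cov(Y_n^2,Y_m^2)=8(\tr M_nM_m)^2+32\tr(M_n^2M_m^2)+16\tr(M_nM_mM_nM_m).
\]
The last two terms are $\lesssim N^{1-8H}$ in modulus. By Lemma \ref{mat}(b), the Gram matrix $(\tr M_nM_m)_{n,m}$ has operator norm $\lesssim N^{1-4H}$, so its squared entries add up to $\lesssim LN^{2-8H}$. The variance of the average is therefore $\lesssim N^{2-8H}/L$. This proves Proposition \ref{vario}. \qed

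\subsection{Proof of Theorem \ref{est}}

We need the classical theorem on bounded moments of Picone and Mikusi\'nski. For a finite signed measure $\nu$ with compact support, it says that
\begin{equation}\label{mom}
\int N^{-y}\nu(dy)=O(N^{-a})\ \text{ along the powers of two}\quad\Longrightarrow\quad\nu=0\text{ on }(-\infty,a).
\end{equation}
Indeed, the $k$th moment of the image of $\nu$ under $y\mapsto2^{-y}$ is $O(2^{-ak})$. Its Cauchy transform thus extends analytically to $\{|z|>2^{-a}\}$, and Stieltjes inversion gives the claim.

\begin{lem}\label{ident}
Let $h,g:[0,1]\to(0,1)$ be of class $C^1$. Suppose that for each $j\ge1$ we have $\cT_{N,j}(h)-\cT_{N,j}(g)=O(N^{1-4a})$ along the powers of two. Then $h\sim_ag$.
\end{lem}

\begin{proof}
We may assume $a\le1$.

\emph{Step 1: separating the levels.} Let $\nu_j$ be the image of $\gamma_{h(t)}(jt)dt$ under $h$, minus the corresponding measure for $g$. Suppose that the minimum $y_0$ of its support is less than $a$. We have
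\[
\cT_{N,j}(h)-\cT_{N,j}(g)=\int N^{1-4y}\nu_j(dy)+O(N^{\beta-4y_0}).
\]
Hence $\int N^{-4y}\nu_j(dy)=O(N^{-4y_0-c})$, which contradicts \eqref{mom}. So $\nu_j=0$ on $(0,a)$ for all $j$. For irrational $t$, the Ces\`aro means of $j\mapsto\gamma_y(jt)$ converge boundedly to $8\sum_{k\ge1}\lambda_k(y)>0$. It follows that $\mu_h=\mu_g$ on $(0,a)$.

\emph{Step 2: regular levels.} Let $Y$ be the set of $y\in(0,a)$ that are neither critical values of $h$ or $g$ nor values of $h$ or $g$ at rational points. By Sard's theorem, $Y$ has full measure in $(0,a)$. For $y\in Y$,
\[
\pi_y:=\sum_{h(t)=y}\frac{\delta_t+\delta_{1-t}}{|h'(t)|}-\sum_{g(t)=y}\frac{\delta_t+\delta_{1-t}}{|g'(t)|}
\]
is a symmetric signed measure on $\R/\Z$ with finitely many atoms, all irrational. On $Y$, the measures $\mu_h-\mu_g$ and $\nu_j$ have densities $\frac12\pi_y(\R/\Z)$ and $\frac12\int\gamma_y(jt)\pi_y(dt)$. By Step 1, for almost every $y\in Y$,
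\[
\sum_{k\ge1}\lambda_k(y)\int e(jkt)\,\pi_y(dt)=0\qquad\text{for all }j\in\Z .
\]
This means that $\sum_k\lambda_k(y)\pi_{y,k}=0$, where $\pi_{y,k}$ is the image of $\pi_y$ under $t\mapsto kt$.

Suppose that $\pi_y\ne0$. The relation ``$t=kt'$ modulo $1$ for some $k\ge2$'' has no cycle among irrational points. So some atom $t$ is not such a multiple of any atom. The measure $\sum_k\lambda_k(y)\pi_{y,k}$ gives this point the mass $\lambda_1(y)\pi_y(\{t\})\ne0$, a contradiction. Hence $\pi_y=0$ for almost every $y\in Y$. Changing variables in $\pi_y(dt)\,dy$, we find that for almost every $t$,
\begin{equation}\label{pairs}
\delta_{h(t)}+\delta_{\check h(t)}=\delta_{g(t)}+\delta_{\check g(t)}\qquad\text{on }Y.
\end{equation}

\emph{Step 3: the remaining levels.} Let $\phi\in C^1(\R)$ vanish on $[a,\infty)$, and put $\Psi:=\phi(h)+\phi(\check h)-\phi(g)-\phi(\check g)$. For almost every $t$, any two of the four functions that agree at $t$ have the same derivative there, and any of them whose value lies in the null set $(0,a)\setminus Y$ has derivative zero. With \eqref{pairs}, this gives $\Psi'=0$ almost everywhere. Also $\int\Psi=2\int\phi\,d(\mu_h-\mu_g)=0$. Therefore $\Psi\equiv0$. Since $\phi$ is arbitrary, $h\sim_ag$.
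\end{proof}

We now prove the theorem. Since $\delta<\beta/8$, Proposition \ref{vario} and the Borel--Cantelli lemma give, almost surely, an integer $p_0$ such that $h$ satisfies all the inequalities defining $(p_0,n)$-admissibility, for every $n$. For fixed $n$ these are finitely many strict inequalities, and rational polynomials are dense in $C^2$. So the integer $p$ selected at stage $n$ is at most $p_0$.

By the Arzel\`a--Ascoli theorem, $(\widehat h_n)$ is relatively compact in $C^1$. Any limit point $g$ takes values in $(0,1)$ and satisfies the non-strict form of \eqref{adm}, with $p_0$, for all the pairs $(N,j)$. Lemma \ref{ident} gives $g\sim_ah$ with $a=\min(g_{\min},H)+\delta$. This forces $g_{\min}=H$, so $a=H+\delta$. All limit points thus have the same truncated folded graph as $h$, and the theorem follows. \qed

\subsection{Proof of Theorem \ref{sharp}(i)}

In the first case, $h\not\sim_ag$ for some $a<H+\beta/8$. By Lemma \ref{ident}, there is $j$ such that $|\cT_{N,j}(h)-\cT_{N,j}(g)|\ge N^{1-4a}$ for infinitely many $N$. By Proposition \ref{vario}, the statistic $T_{N,j}$ separates the two laws along these $N$.

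In the second case, $\mu_h$ and $\mu_g$ differ on $(0,a)$ for some $a<\min(H+1/4,1)$. By \eqref{mom}, $|\int N^{1-2h}-\int N^{1-2g}|\ge N^{1-2a}$ for infinitely many $N$. Lemmas \ref{model}, \ref{mat} and \ref{mean} give
\[
\E\Big|V_N-\int_0^1N^{1-2h(t)}dt\Big|\lesssim N^{1/2-2H}+N^{-1},
\]
and the same bound holds for $g$. So $V_N$ separates the two laws along these $N$. \qed

\subsection{Proof of Theorem \ref{sharp}(ii)}

We show that the randomness coming from the roughest part of the path masks all the other contributions to the block.

\subsubsection{A comparison lemma in the second chaos}

Bounding total variation by Malliavin integration by parts is standard in fixed dimension; see \cite{NP13,BCP20}. Here the dimension grows like a power of $N$, so we need estimates that do not depend on it.

\begin{lem}\label{comp}
Let $F=(I_2(A_i))_{i\le L}$ and $G=(v_i+I_2(A_i'))_{i\le L}$ depend on $N$, with $v$ deterministic. Assume that $\|\cov(F)^{-1}\|\lesssim1$ and that $\|\sum_iA_i^2\|$ is negligible. Then $\tv(F,F+G)$ is negligible in each of the following cases.
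\begin{itemize}
\item[(1)] $\E|G|^2$ is negligible.
\item[(2)] $v=0$, the vectors $F$ and $G$ are built from the noise on disjoint sets, and $\|\cov(G)\|_\HS$ and $\|\sum_i(A_i')^2\|_\HS$ are negligible.
\end{itemize}
\end{lem}

\begin{proof}
Let $D$ be the Malliavin derivative, $D^*$ its adjoint, and $\|\cdot\|_{k,p}$ the Gaussian Sobolev norms. We use two facts from \cite[Chapter 1]{Nua06}, both valid for Hilbert-valued functionals with constants independent of the dimension. First, $\|D^*u\|_{k,2}\le C_k\|u\|_{k+1,2}$. Second, on a fixed finite sum of chaoses, every norm $\|\cdot\|_{k,p}$ is equivalent to the $L^1$ norm.

Multiplying $F$ and $G$ by $(2\cov F)^{-1/2}$ preserves the hypotheses. Let $X:L^2(\R)\to\R^L$ be the operator with rows $DF_i=2A_iW$, and put $\Gamma:=XX^*$. We may thus assume that $\E\Gamma=\Id$, that is, $\|\sum_ib_iA_i\|_\HS=|b|/2$. Put $\varrho^2:=\|\sum_iA_i^2\|$.

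\emph{Step 1: $\Gamma$ is close to the identity.} In an orthonormal basis, $\Gamma-\Id$ has entries $4\sum_{k,l}(A_iA_j)_{kl}(\xi_k\xi_l-\E\xi_k\xi_l)$, with $\xi_k$ independent standard Gaussians. Let $\xi'$ be an independent copy of $\xi$. By Jensen's inequality and a rotation of $(\xi,\xi')$, we may replace $\xi_k\xi_l-\E\xi_k\xi_l$ by $\xi_k\xi_l'$ in moment bounds, at the cost of a factor $2$.

For an even integer $q$, let $\|\cdot\|_{S_q}$ be the Schatten norm. The noncommutative Khintchine inequality \cite{Lus86} states that
\[
\Big(\E\Big\|\sum_k\xi_kM_k\Big\|_{S_q}^q\Big)^{1/q}\le C_q\big(\|(M_1\ M_2\ \cdots)\|_{S_q}+\|(M_1^*\ M_2^*\ \cdots)\|_{S_q}\big).
\]
As in \cite{HP93}, we apply it twice. This produces four matrices with entries $(A_iA_j)_{kl}$, in which $i$ is a row index, $j$ is a column index, and each of $k,l$ is either. Their squared Hilbert--Schmidt norms are at most $L\varrho^2$. If $k$ and $l$ are on the same side, the operator norm is at most $\varrho$, because $\sum_i\|A_i\sum_jb_jA_j\|_\HS^2\le\varrho^2|b|^2$. The other two are the block matrices $(A_iA_j)_{i,j}$ and $(A_jA_i)_{i,j}$. The first has norm $\varrho^2$. The second has norm at most $\varrho^2$, since
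\[
\Big|\sum_{i,j}\langle A_jx_i,A_ix'_j\rangle\Big|^2\le\sum_{i,j}|A_jx_i|^2\sum_{i,j}|A_ix'_j|^2\le\varrho^4\sum_i|x_i|^2\sum_j|x_j'|^2 .
\]
Hence $Z:=\tr(\Gamma-\Id)^q$ satisfies $\E Z\le C_qL\varrho^q$. We fix $q$ so large that this is negligible.

\emph{Step 2: a right inverse.} Take a smooth $\zeta_0:[0,\infty)\to[0,1]$, equal to $1$ near $0$ and supported in $[0,4^{-q})$. In case (1) put $Z':=Z+\|DG\|_\HS^2$ and $X_\tau:=X+\tau DG$ for $\tau\in[0,1]$. In case (2) put $Z':=Z$ and $X_\tau:=X$. Let $\zeta:=\zeta_0(Z')$. Then $\E(1-\zeta)$ is negligible, and each Sobolev norm of $\zeta$ is bounded.

On $\Omega_0:=\{Z'<4^{-q}\}$ the singular values of $X_\tau$ lie in $[1/2,2]$, and $U:=X_\tau^*(X_\tau X_\tau^*)^{-1}$ is a right inverse of $X_\tau$. Regard the $k$th derivative of a random operator $\mathcal E\to\mathcal E'$ as an operator $\mathcal E\to\mathcal E'\otimes L^2(\R)^{\otimes k}$. Then $DX$ is the map $x\mapsto(2A_ix)_i$, of norm $2\varrho$, and $D(X^*)$ is the map $b\mapsto2\sum_ib_iA_i$, of norm $1$. In case (1), passing to $X_\tau$ changes these norms negligibly. The second derivatives vanish. By the Leibniz rule,
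\[
\|U\|+\|DU\|+\|D^2U\|\le C\qquad\text{on }\Omega_0 .
\]

\emph{Step 3: interpolation.} Let $\phi\in C_c^\infty(\R^L)$ with $|\phi|\le1$, and put $f(\tau):=\E[\zeta\phi(F+\tau G)]$. It suffices to show that $f'$ is negligible, uniformly in $\phi$ and $\tau\in[0,1]$. In case (1),
\[
f'(\tau)=\E[\zeta\,\nabla\phi(F+\tau G)\cdot G]=\E[\phi(F+\tau G)\,D^*(\zeta UG)].
\]
Thus $|f'(\tau)|\le C\|\zeta\|_{1,4}\|G\|_{1,4}\le C(\E|G|^2)^{1/2}$.

In case (2), let $S$ be a deterministic $L\times L$ matrix and $x\in\R^L$. Let $\Xi$ be the vector obtained by applying $D^*$ to the columns of $\zeta US$. By locality, $\Xi$ and $D\Xi$ vanish outside $\Omega_0$. Two integrations by parts give
\[
\E[\zeta\langle\nabla^2\phi(F+x),S\rangle]=\E[\nabla\phi(F+x)\cdot\Xi]=\E[\phi(F+x)\,D^*(U\Xi)].
\]
In modulus this is at most $C\|\Xi\|_{1,2}\le C\|\zeta US\|_{2,2}\le C\|S\|_\HS$. Now $G_i=\frac12D^*DG_i$, and $DG_i$ is orthogonal to $DF$ and $D\zeta$. Therefore
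\[
f'(\tau)=\tfrac\tau2\,\E[\zeta\langle\nabla^2\phi(F+\tau G),\Gamma'\rangle],\qquad\Gamma':=(\langle DG_i,DG_j\rangle)_{i,j}.
\]
Conditioning on the noise of $G$, we get $|f'(\tau)|\le C\,\E\|\Gamma'\|_\HS$. This is negligible, because $\E\|\Gamma'\|_\HS^2\le4\|\cov G\|_\HS^2+32\|\sum_i(A_i')^2\|_\HS^2$.
\end{proof}

\subsubsection{Normalization of the block}

From now on $H<3/4$. Lowering $a$, we may assume that it is a regular value of $h$ and that $a<1$. Fix $\delta\in(\beta/8,a-H)$. Then fix $\theta>0$ with $2\theta<1-\beta$ and $8\delta(1-\theta)>\beta$, and put $R:=N^{1-\theta}$.

The block fluctuates much more in slowly varying directions than in oscillating ones. We account for this with the Euclidean norm
\[
\|b\|_*^2:=N^{1-4H}|b|^2+\sum_r\jb r^{2-4H}q_b(r)^2,\qquad b\in\R^\cN .
\]
Let $b^1,\dots,b^L$ be an orthonormal basis for it, and define the invertible map $\Lambda v:=(b^i\cdot v)_{i\le L}$. Then
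\begin{equation}\label{lam}
|\Lambda v|=\sup_{\|b\|_*\le1}|b\cdot v|\le N^{2H-1/2}|v| .
\end{equation}
The inequality $|\Lambda v|\le N^{2H-1/2}|v|$ extends to vectors with entries in a Hilbert space. At low frequencies we have the better bound
\begin{equation}\label{low}
q_b(r)^2\le CR^{4H-3}\|b\|_*^2\qquad\text{for }|r|\le R .
\end{equation}
To see this, let $\|b\|_*=1$. Since $R/N=N^{-\theta}$, Taylor's formula shows that on $[-R,R]$ the function $q_b$ is within $N^{-2}$ of a polynomial of bounded degree. The supremum of such a polynomial on $[-R,R]$ is at most a constant times its root mean square over the integers of $[R/2,R]$. As $\sum_{R/2\le r\le R}q_b(r)^2\le CR^{4H-2}$, we obtain \eqref{low}.

For a matrix $Q$, let $Q^\circ$ consist of its diagonal entries with $|r|\le R$, and let $Q^\bullet:=Q-Q^\circ$. Put $P_i:=Q_{b^i}$. Lemma \ref{mat}(a) and \eqref{diag} give $\|Q_n^{\bullet(y)}\|\le CN^{\theta-2y}$. By \eqref{lam},
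\begin{equation}\label{high}
\Big\|\sum_i\big(P_i^{\bullet(y)}\big)^2\Big\|\le CN^{\beta+2\theta-1-4(y-H)}.
\end{equation}
By \eqref{low}, the corresponding norm for the $P_i^\circ$ is at most $C\max(R^{4H-3},R^{4(H-y)-1})$. So there is $c_0>0$ such that, for all $y$ close enough to $H$,
\begin{equation}\label{op}
\Big\|\sum_i\big(P_i^{(y)}\big)^2\Big\|\le CN^{-2c_0},\qquad\text{and hence}\qquad\|Q_b^{(y)}\|\le CN^{-c_0}\|b\|_* .
\end{equation}
Finally, Lemma \ref{mat}(b) and the definition of $\|\cdot\|_*$ give
\begin{equation}\label{hs}
\|Q_b^{\bullet(y)}\|_\HS\lesssim R^{-2(y-H)}\|b\|_*\qquad\text{for }y\ge H .
\end{equation}

\begin{lem}\label{nondeg}
If $J\subset[0,1]$ is an open interval with $\inf_Jh=H$, then $\|b\|_*\lesssim\|K_J^*Q_bK_J\|_\HS$, uniformly in $b$.
\end{lem}

\begin{proof}
Let $\|b\|_*=1$, let $\eps>0$ be small, and put $y:=H+\eps$ and $M:=Q_b^{(y)}$. By \eqref{hs} and the definition of $\|\cdot\|_*$, we have $\|M\|_\HS\le C$. Identify $\ell^2(\Z)$ with $L^2(\R/\Z)$, so that $M$ has a kernel on the torus. Choose a smooth $\chi$ with $0\le\chi\le1$, supported in a compact subinterval of $J$ on which $h<y$, and equal to $1$ on an interval of length $3/k_0$ for some integer $k_0$.

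\emph{Step 1: reduction to a constant index.} Let $S$ map $e(st)$ to $\chi(t)e(st)\kappa_{h(t)}^{-1}\jb s^{h(t)-y}$, for $s\in\Z$. It is bounded, by \eqref{bdd} applied to its adjoint. With $v:=\jb r/\jb s$, the operator $E':=w_y\chi-K_JS$ has entries
\[
\jb r^{1/2-y}\int\chi(t)\,e((s-r)t)\big(1-v^{y-h(t)}\big)dt .
\]
By \eqref{ibp}, the integral is $O(|\ln v|(1+v^\eps)/\jb{r-s})$. The sum of its squares over $s$ is thus $O(1/\jb r)$, so $w_{H-\eps}^{-1}E'$ is Hilbert--Schmidt. Expanding $\chi M\chi=(K_JS+E')^*Q_b(K_JS+E')$ and using \eqref{op} with the exponent $H-\eps$, we obtain
\begin{equation}\label{freeze}
\|\chi M\chi\|_\HS\le C\|K_J^*Q_bK_J\|_\HS+CN^{-c_0}.
\end{equation}

\emph{Step 2: removal of the cutoff.} Let $M_0$ be the diagonal of $M$, and let $M_1$ be its part on the diagonals $s-r=k_0n$, $n\in\cN$. Since $L=o(N)$, only $Q_n$ contributes to the diagonal $k_0n$. Moreover, for $i=0,1$, the diagonals of $M_i$ are at distance at least $N/2$ from the non-zero diagonals of $M-M_i$. Let $m_i(t,t')$ be the kernel of $M_i$. As $\chi$ is smooth,
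\[
\langle\chi M\chi,M_i\rangle_\HS=\iint\chi(t)\chi(t')|m_i(t,t')|^2dt\,dt'+O(1/N).
\]
The kernel $m_i$ is unchanged when both variables are shifted by $1/k_0$. So the double integral is at least $1/k_0$ times the integral of $|m_i|^2$ over the pairs at distance at most $1/k_0$ on the circle. The integral of $|m_i|^2$ over the other pairs is at most
\[
C\iint|1-e(t-t')|^2|m_i(t,t')|^2dt\,dt'=C\sum_{r,s}|M_i(r+1,s+1)-M_i(r,s)|^2 .
\]
For $i=1$, this is at most $CN^{-4y}|b|^2\le C/N$ by \eqref{env} and \eqref{envsum}. For $i=0$, each difference is at most
\[
C\|M\|/\jb r+C\jb r^{1-2y}|q_b(r+1)-q_b(r)|,
\]
so the sum is $O(N^{-2c_0}+L/N)$ by \eqref{op} and \eqref{diag}. With \eqref{freeze} and $c_1:=\min(c_0,1-\beta)$, we conclude that
\begin{equation}\label{two}
\|M_0\|_\HS^2+\|M_1\|_\HS^2\le C\|K_J^*Q_bK_J\|_\HS+CN^{-c_1}.
\end{equation}

\emph{Step 3: conclusion.} We have $\|M_1\|_\HS^2=\sum_nb_n^2n^{-4y}\sum_r\alpha_{k_0}^{y,y}(r/n)^2\ge cN^{1-4y}|b|^2$. Splitting at $|r|=N^2$ and using \eqref{diag}, we also get
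\[
\sum_r\jb r^{2-4H}q_b(r)^2\le N^{8\eps}\|M_0\|_\HS^2+CLN^{-8H}|b|^2 .
\]
Since $\|b\|_*=1$, the left side of \eqref{two} is at least $cN^{-8\eps}$. The exponent $c_1$ does not depend on $\eps$, and the lemma follows.
\end{proof}

\subsubsection{Comparison of the two blocks}

Cut $[0,1/2]$ at the points where $h=a$ or $\check h=a$, and at the boundary points of $\{h=\check h\}$. There are finitely many, by the choice of $a$ and by $(\mathscr B)$. On each resulting open interval, $h\wedge a$ and $\check h\wedge a$ agree everywhere or nowhere. By continuity, the pair $(g\wedge a,\check g\wedge a)$ equals either $(h\wedge a,\check h\wedge a)$ on the whole interval or $(\check h\wedge a,h\wedge a)$ on the whole interval. If $g\wedge a$ is $h\wedge a$ or $\check h\wedge a$, this holds without the cuts at $\{h=\check h\}$, so $(\mathscr B)$ is not needed.

Add the mirror images of these intervals to obtain a finite partition of $[0,1]$. Call an interval $J$ of the partition \emph{rough} for $h$ if $h<a$ on $J$; otherwise $h\ge a$ on $J$. Define
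\[
F^h:=\sum_{J\text{ rough}}\big(I_2(K_J^*P_iK_J)\big)_{i\le L},\qquad
G^h:=\sum_{J\text{ not rough}}\big(I_2(K_J^*P_i^\bullet K_J)\big)_{i\le L},
\]
and define $F^g$ and $G^g$ in the same way. Note that $g_{\min}=H$, so the same $\Lambda$ serves for both functions.

\emph{The rough intervals.} The restrictions of $g$ to its rough intervals are those of $h$, some of them reflected. Reflecting the interval, the function and the noise replaces $(K_JW)_r$ by $(K_JW)_{-r}$, which changes none of the forms $Q_n$. The summands are independent, so
\begin{equation}\label{same}
F^h\text{ and }F^g\text{ have the same law.}
\end{equation}
By \eqref{op} and Lemmas \ref{model} and \ref{nondeg}, $F^h$ satisfies the hypotheses on $F$ in Lemma \ref{comp}.

\emph{The other intervals.} On these, $w_{H+\delta}^{-1}K_J$ is bounded. Write $G^h=(I_2(A_i'))_i$. By \eqref{high} and \eqref{hs}, both $\cov G^h$ and $\sum_i(A_i')^2$ have operator norm $\lesssim R^{-4\delta}$ and trace $\lesssim LR^{-4\delta}$. Their squared Hilbert--Schmidt norms are therefore $\lesssim LR^{-8\delta}$, which is negligible. This is where the threshold $\beta/8$ enters. By Lemma \ref{comp}(2),
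\begin{equation}\label{mask}
\tv(F^h,F^h+G^h)\text{ is negligible.}
\end{equation}
These bounds also show that $F^h+G^h$ satisfies the hypotheses on $F$ in Lemma \ref{comp}.

\emph{The remainder.} Let $\mathbf V^h:=(V_n(B^h))_{n\in\cN}$. By \eqref{quad}, the vector $\Lambda(\mathbf V^h-\E\mathbf V^h)-F^h-G^h$ lies in the second chaos and has three parts.
\begin{itemize}
\item The difference $V_n(B^h)-\sum_JV_n(B^J)$ involves only the boundedly many cells containing a cut point. Its $L^2$ norm is $O(N^{-2H})$ by Lemma \ref{mean}. By \eqref{lam}, this part has mean square $O(L/N)$.
\item The terms containing some $E_J$ have mean square at most $C\sum_{J,i}\|P_i^{(y)}w_y^{-1}E_J\|_\HS^2$, with $y$ slightly below $H$. By \eqref{op} and Lemma \ref{model}, this is $O(N^{-2c_0})$.
\item The terms with $P_i^\circ$ on the intervals that are not rough have, by \eqref{low}, mean square at most $CR^{4H-3}\sum_{|r|\le R}\jb r^{2-4(H+\delta)}\lesssim R^{-4\delta}+R^{4H-3}$.
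\end{itemize}
So the remainder has negligible mean square. All these statements hold for $g$ as well.

\emph{The means.} We claim that $|\Lambda(\E\mathbf V^h-\E\mathbf V^g)|$ is negligible. Apply Lemma \ref{mean}. The error terms are handled by \eqref{lam}, and the multiples of $1/n=q_n(0)$ by \eqref{low}. There remains $\int n^{1-2z}(\mu_h-\mu_g)(dz)$, where $z$ ranges over a compact subset of $[a',1)$. By \eqref{rep} for a constant index, and then by \eqref{diag},
\[
n^{1-2z}=\kappa_z^2\int_\R q_n(x)|x|^{1-2z}dx=\kappa_z^2\sum_rq_n(r)\int_{r-1/2}^{r+1/2}|x|^{1-2z}dx+O(N^{-2z}).
\]
The error is again handled by \eqref{lam}. For $\|b\|_*=1$, use \eqref{low} when $|r|\le R$ and Cauchy--Schwarz when $|r|>R$ to get
\[
\sum_r|q_b(r)|\jb r^{1-2z}\le CR^{1/2-2(z-H)} .
\]
This is negligible because $z\ge a'>H+1/4$, and the claim follows.

By Lemma \ref{comp}(1), the laws of $\Lambda(\mathbf V^h-\E\mathbf V^h)$ and $\Lambda(\mathbf V^g-\E\mathbf V^h)$ are at negligible distance from those of $F^h+G^h$ and $F^g+G^g$ respectively. The same invertible affine map has been applied to both blocks. Hence \eqref{mask} and \eqref{same} show that $\tv(\mathbf P^h_N,\mathbf P^g_N)$ is negligible. \qed

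\begin{small}
\begin{thebibliography}{LMS21}
\bibitem[BCI98]{BCI98} A. Benassi, S. Cohen and J. Istas. Identifying the multifractional function of a Gaussian process. \emph{Statist. Probab. Lett.} 39, 1998.
\bibitem[BCP20]{BCP20} V. Bally, L. Caramellino and G. Poly. Regularization lemmas and convergence in total variation. \emph{Electron. J. Probab.} 25, 2020.
\bibitem[B\'eg07]{Beg07} A. B\'egyn. Asymptotic expansion and central limit theorem for quadratic variations of Gaussian processes. \emph{Bernoulli} 13, 2007.
\bibitem[BJR97]{BJR97} A. Benassi, S. Jaffard and D. Roux. Elliptic Gaussian random processes. \emph{Rev. Mat. Iberoamericana} 13, 1997.
\bibitem[BS13]{BS13} J.-M. Bardet and D. Surgailis. Nonparametric estimation of the local Hurst function of multifractional Gaussian processes. \emph{Stochastic Process. Appl.} 123, 2013.
\bibitem[Che01]{Che01} P. Cheridito. Mixed fractional Brownian motion. \emph{Bernoulli} 7, 2001.
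\bibitem[Coe05]{Coe05} J.-F. Coeurjolly. Identification of multifractional Brownian motion. \emph{Bernoulli} 11, 2005.
\bibitem[HP93]{HP93} U. Haagerup and G. Pisier. Bounded linear operators between $C^*$-algebras. \emph{Duke Math. J.} 71, 1993.
\bibitem[LMS21]{LMS21} D. Loboda, F. Mies and A. Steland. Regularity of multifractional moving average processes with random Hurst exponent. \emph{Stochastic Process. Appl.} 140, 2021.
\bibitem[LP17]{LP17} J. Lebovits and M. Podolskij. Estimation of the global regularity of a multifractional Brownian motion. \emph{Electron. J. Stat.} 11, 2017. arXiv:1607.02391.
\bibitem[Lus86]{Lus86} F. Lust-Piquard. In\'egalit\'es de Khintchine dans $C_p$ ($1<p<\infty$). \emph{C. R. Acad. Sci. Paris S\'er. I} 303, 1986.
\bibitem[MW25]{MW25} F. Mies and B. Wilkens. Rough Hurst function estimation. arXiv:2511.10103, 2025.
\bibitem[NP13]{NP13} I. Nourdin and G. Poly. Convergence in total variation on Wiener chaos. \emph{Stochastic Process. Appl.} 123, 2013.
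\bibitem[Nua06]{Nua06} D. Nualart. \emph{The Malliavin Calculus and Related Topics}. Second edition, Springer, 2006.
\bibitem[PL95]{PL95} R.-F. Peltier and J. L\'evy V\'ehel. Multifractional Brownian motion: definition and preliminary results. INRIA Research Report 2645, 1995.
\bibitem[SH20]{SH20} J. Shen and T. Hsing. Hurst function estimation. \emph{Ann. Statist.} 48, 2020.
\bibitem[vZ07]{vZ07} H. van Zanten. When is a linear combination of independent fBm's equivalent to a single fBm? \emph{Stochastic Process. Appl.} 117, 2007.
\bibitem[Win45]{Win45} A. Wintner. \emph{An Arithmetical Approach to Ordinary Fourier Series}. Baltimore, 1945.
\end{thebibliography}
\end{small}

\end{document}
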